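\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\pl}{\mathcal P}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\Ga}{\mathcal N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Dissipative two-layer neural SDEs with isotropic $\alpha$-stable noise are learnable in polynomial time from one high-frequency trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
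Neural stochastic differential equations driven by $\alpha$-stable L\'evy motion have been proposed for time series with large jumps, but their convergence theory takes successful training as a hypothesis. We show that the jumps themselves make learning tractable. First, we consider a dissipative equation in $\R^d$ with isotropic $\alpha$-stable noise, $1<\alpha<2$. Its drift and scalar noise coefficient are two-layer networks with arbitrary Lipschitz activations, and the noise coefficient is bounded above and away from zero. From one fully observed trajectory, sampled at an inverse-polynomial step, we recover $\alpha$ and both functions uniformly on a given ball. The running time is polynomial in the dimension, the width, the radius, the inverse accuracy and the bounds on the model. No rank, sign or separation condition is placed on the weights. The output is a kernel estimator rather than a network. Second, for known additive stable noise, we obtain forecasts in distribution at a cost polynomial in the horizon. Finally, assuming that learning parity with noise is hard, we prove that no polynomial-time method learns two-layer $\tanh$ drifts under Brownian noise, with or without added exponentially tempered jumps.
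\end{abstract}

\section{Introduction}

Many time series combine a nonlinear trend with occasional large jumps. A natural model for them is a stochastic differential equation (SDE) whose coefficients are neural networks. Chen et al.\ \cite{node} treat a residual network as an ordinary differential equation, and Kong et al.\ \cite{kong} add Brownian motion to obtain SDE-Net. Yang, Gao, Lu, Duan and Liu \cite{yang} replace the Brownian motion by $\alpha$-stable L\'evy motion. They report that the resulting model, LDE-Net, forecasts stock indices more accurately, and they prove a convergence theorem aimed at avoiding the curse of dimensionality. However, that theorem assumes that the trained networks converge to the true coefficients (their Assumption 3). The choice of $\alpha$ and the explicit identification of the equation are left for future work. This raises two questions. Can the coefficients be found from data at a cost polynomial in the dimension? And does stable noise have a provable advantage over Gaussian noise?

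On the statistical side, much is known. Masuda \cite{masuda} estimates parametric stable-driven equations from high-frequency data. Mies \cite{mies} and Li and Duan \cite{liduan} recover the drift and the jump characteristics locally from short-time expansions. Oga and Koike \cite{oga} prove risk bounds for neural drift estimators of diffusions, and Noguchi and Ogihara \cite{noguchi} extend them to L\'evy noise with exponential tails. These risk bounds contain the optimization error of a nonconvex least-squares problem, so they do not bound the running time.

On the computational side, two-layer networks are difficult. Li et al.\ \cite{lzz} show that learning them from independent Gaussian inputs with noisy labels is cryptographically hard. Diakonikolas and Kane \cite{dk} handle positive output weights, in time exponential in a power of $1/\varepsilon$ for the ReLU. If the learner can choose its inputs, Chen et al.\ \cite{ckm} learn ReLU networks in polynomial time, and Liu \cite{liu} learns sums of Lipschitz ridge functions with separated directions. Temporal correlation can sometimes replace chosen inputs. Bshouty et al.\ \cite{bmos} and Cornacchia et al.\ \cite{cmm} show this for Boolean functions observed along a known random walk. In an SDE, however, the unknown network steers its own inputs, and it may keep them away from every informative place.

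The idea of this paper is that a network cannot steer a jump. The L\'evy measure of isotropic stable noise dominates every centered Gaussian law, with a loss of only $\sqrt d$ in the dimension. After reweighting, two jumps in quick succession therefore act as a correlated pair of Gaussian inputs, whatever the drift is. We use such pairs to learn a filter that reproduces the network at every point of a ball.

We obtain three results.

First, Theorem \ref{main} recovers the drift, the noise coefficient and $\alpha$ in polynomial time. It needs isotropic stable noise, a dissipative drift, two-sided bounds on the noise coefficient, and high-frequency observation of the full state. It covers all two-layer networks with Lipschitz activations, and more generally sums of Lipschitz functions of a fixed number of linear forms. The error bound is uniform on a ball, although a trajectory of polynomial length can explore only a tiny part of it. To our knowledge, no earlier work gives a polynomial-time guarantee for L\'evy-driven neural SDEs.

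Second, for known additive stable noise, Corollary \ref{forecast} gives a quantitative weak convergence theorem for the learned Euler scheme. It has no hypothesis on training.

Third, Theorem \ref{hard} shows that the heavy tail matters. If learning parity with noise is hard, then $\tanh$ drifts cannot be learned in polynomial time under Brownian noise, even on average along a trajectory. Adding exponentially tempered stable jumps does not help.

Several tools come from elsewhere. The short-time statistics are close to those of \cite{mies,liduan}. Two-point correlations are used for learning in \cite{bmos,liu}. Our sequential compression is the tensor-train SVD of Oseledets \cite{oseledets}, run on estimated matrices as in \cite{cramer}. It is also close to the implicit moment method of \cite{liuli,dk}. Lemma \ref{diag} is a form of Vyb\'iral's inequality \cite{vybiral}, and reproducing filters for shift-invariant signals appear in \cite{hjno}.

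Section 2 describes the model and the algorithm, and Section 3 analyzes them. Section 4 makes the comparison with lighter-tailed noise, and Section 5 discusses the limits of the results.

\section{Methods}

\subsection{Isotropic $\alpha$-stable L\'evy Motion}

Let $L^\alpha$ be the L\'evy process in $\R^d$ with $\E e^{i\xi\cdot L^\alpha_t}=e^{-t|\xi|^\alpha}$. Its L\'evy measure has density
\[
\nu(z)=c_{d,\alpha}|z|^{-d-\alpha},\qquad
c_{d,\alpha}=\frac{\alpha2^{\alpha-1}\Gamma((d+\alpha)/2)}{\pi^{d/2}\,\Gamma(1-\alpha/2)}.
\]
Throughout, $B\ge2$ and $1+1/B\le\alpha\le2-1/B$. Then $1\le\Gamma(1-\alpha/2)\le2B$, and polar coordinates give
\begin{equation}\label{tail}
\nu(|z|>r)=\lambda_0r^{-\alpha},\qquad c/B\le\lambda_0\le4d,\qquad
\int\min(|z|,|z|^2)\,\nu(z)\,dz\le16dB .
\end{equation}
Here and below, $c$ and $C$ are positive constants that do not depend on the dimension. The next lemma is the property of stable noise on which the method rests.

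\begin{lemma}\label{dom}
For every $b>0$, the density of $\Ga(0,bI_d)$ is at most $CB\sqrt d\,b^{\alpha/2}\,\nu$.
\end{lemma}
\begin{proof}
Put $p=(d+\alpha)/2$. The maximum of $r^{2p}e^{-r^2/2b}$ is $(2bp/e)^p$. So the ratio of the two densities is at most
\[
\frac{(2b)^{\alpha/2}\,\Gamma(1-\alpha/2)}{\alpha2^{\alpha-1}}\cdot\frac{(p/e)^p}{\Gamma(p)} .
\]
By Stirling's inequality the last factor is at most $\sqrt{p/2\pi}$.
\end{proof}

\subsection{LDE-Net and the Learning Problem}

We observe $X_0,X_\Delta,X_{2\Delta},\dots$, where
\begin{equation}\label{sde}
dX_t=f(X_t)\,dt+g(X_{t-})\,dL^\alpha_t+\kappa\,dW_t,\qquad X_0=x_0 .
\end{equation}
Here $g$ is scalar and $W$ is an independent Brownian motion. The case $\kappa=0$ is the continuous-time model of \cite{yang} with isotropic noise. Their convergence analysis takes $g$ constant along the path.

\begin{definition}
Fix an integer $k\ge1$. A \emph{network} of width $m$ and scale $B$ is a function
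\[
F(x)=\sum_{j=1}^m\varphi_j(A_jx),\qquad x\in\R^d,
\]
where the matrix $A_j$ has orthonormal rows, at most $k$ of them, $\varphi_j$ is $B$-Lipschitz, and $|\varphi_j(0)|\le B$.
\end{definition}

For $k=1$ these are the two-layer networks with Lipschitz activations, including linear skip connections. The activations may be unknown and may differ between neurons. For general $k$, each $\varphi_j$ may itself be a deep network with $k$ inputs.

\begin{assumption}\label{a1}
The functions $f_1,\dots,f_d,g$ are networks of width $m$ and scale $B$. Moreover $1/B\le g\le B$, $0\le\kappa\le B$ and $1+1/B\le\alpha\le2-1/B$.
\end{assumption}

\begin{assumption}\label{a2}
$|x_0|\le B$, and $x\cdot f(x)\le B-|x|^2/B$ for all $x$.
\end{assumption}

The learner knows only $d,m,B,k$. Since the coefficients are Lipschitz, \eqref{sde} has a unique strong solution \cite[Chapter 6]{applebaum}. It is a Markov process with generator
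\[
\A\phi(x)=f(x)\cdot\nabla\phi(x)+\frac{\kappa^2}2\tr\nabla^2\phi(x)
+\frac{g(x)^\alpha}2\int\big(\phi(x+z)+\phi(x-z)-2\phi(x)\big)\nu(z)\,dz .
\]

\paragraph{Conventions.}
$\E_y$ refers to the process started at $y$, and $\zeta,\zeta'$ are independent standard Gaussian vectors. We write $\pl(M,\dots)$ for a polynomial in $d,m,B$ and the listed arguments. It may change from line to line, and it depends only on $k$. Numbers are carried to polynomially many bits, and the exponentially small rounding errors are suppressed.

\subsection{The Learning Algorithm}

Fix a radius $R_0\ge1$, and let $F$ be one of $f_1,\dots,f_d,g$. Apart from estimating $\alpha$, the algorithm uses the trajectory only to estimate the following expectations.

\begin{definition}
A \emph{query of size $M$} has one of two forms.
\begin{itemize}
\item[(I)] $\E[\Psi F(x)]$, where $x\sim\Ga(\mu,bI)$, $|\mu|\le R_0$ and $R_0^2\le b\le M$.
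\item[(II)] $\E[\Psi F(x)F(x')]$, where $x,x'$ are centered and jointly Gaussian, with covariances $bI$ and cross-covariance $(b-s)I$. Here $R_0^2\le b\le M$ and $1/M\le s\le b/(8d)$.
\end{itemize}
The weight $\Psi$ is computed in time $\pl(M)$ from $x$, or from $(x,x')$, and from independent auxiliary Gaussian variables. It satisfies $\E\Psi^2\le M$.
\end{definition}

In particular, $\Psi$ may depend on further variables that are jointly Gaussian with $x,x'$, since these can be drawn from their conditional law.

The algorithm has a smoothing radius $\sigma\le1$, a number of slices $n$ and a rank $N$. Put $G(x)=\E F(x+\sigma\zeta)$ and $h=R_0^2/n$. Let $u_1,\dots,u_n\sim\Ga(0,hI)$ and $v\sim\Ga(0,16dR_0^2I)$ be independent, and set
\[
U_j=u_1+\dots+u_j,\qquad v_j=v+U_n-U_j .
\]
Let $u'$ be an independent copy of $u=(u_1,\dots,u_n)$, with partial sums $U'_j$.

\paragraph{Compression.}
We build spaces $V_j\subset L^2(u_1,\dots,u_j)$ of dimension at most $N$, starting from the constants $V_0$. Multiply an orthonormal basis of $V_{j-1}$ by $1$ and by each coordinate of $u_j/\sqrt h$. This gives an orthonormal system $(\psi_p)$ with at most $N(d+1)$ elements. Estimate the symmetric matrix
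\begin{equation}\label{gram}
\Sigma_{pq}=\E\big[\psi_p(u)\psi_q(u')\,G(U_j+v_j)\,G(U_j'+v_j)\big].
\end{equation}
Let $V_j$ be spanned by the combinations of the $\psi_p$ given by the top $N$ eigenvectors of the estimate, or by all of them if there are fewer. A basis of $V_j$ is evaluated by $j$ matrix--vector products.

Each entry \eqref{gram} is a query of type (II) with $\E\Psi^2=1$. Indeed, take $x=U_j+v_j+\sigma\zeta$ and $x'=U_j'+v_j+\sigma\zeta'$. Then $b=(16d+1)R_0^2+\sigma^2$ and $s=jh+\sigma^2\in[\sigma^2,2R_0^2]$.

\paragraph{Filtering.}
Let $K(u,u')=\sum\psi(u)\psi(u')$, the sum running over an orthonormal basis of $V_n$. Then $\E K^2\le N$. Define
\begin{equation}\label{filter}
\K G(x)=\E\big[K(u,u')\,G(x+U_n-U_n')\big].
\end{equation}
For $|x|\le R_0$ this is a query of type (I), with $\mu=x$ and $b=2R_0^2+\sigma^2$. The output $\widehat F(x)$ is the estimate of $\K G(\bar x)$. Here $\bar x$ is obtained by rounding the coordinates of $x$ toward zero to multiples of $\sigma$.

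\section{Theoretical Analysis}

The proof has three parts. Lemmas \ref{short}--\ref{probe} and Proposition \ref{query} show that the trajectory answers queries. Lemmas \ref{rank}--\ref{compress} and Proposition \ref{repro} show that the filter reproduces $G$. Theorem \ref{main} then combines the two. Assumption \ref{a1} is in force throughout.

\subsection{Answering Queries with Jumps}

A \emph{statistic} is a quantity computed from the observations in a time window of deterministic length, and possibly from auxiliary Gaussian variables. When we construct a statistic for parameters $M\ge1$ and $\theta\in(0,1)$, it is available for every step $\Delta\le1/\pl(M,1/\theta)$ and is computable in time $\pl(M,1/\theta,1/\Delta)$. If a window must be shorter than some bound, we take its length to be a multiple of $\Delta$ between half the bound and the bound. For now, statistics may use the value of $\alpha$. Their window lengths and cutoffs never depend on it.

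\begin{lemma}\label{short}
Let $|y|\le M$ and $t\le1/(mB\sqrt d)$. Then $\E_y\sup_{s\le t}|X_s-y|\le\pl(M)\sqrt t$. If $\phi$ and its derivatives up to order three are bounded by $M$, then
\[
|\E_y\phi(X_t)-\phi(y)-t\A\phi(y)|\le\pl(M)\,t^{3/2}.
\]
\end{lemma}
\begin{proof}
Split the jumps of $L^\alpha$ at size one. Apply Doob's inequality to the small jumps and to $W$, and take first moments of the large jumps. By \eqref{tail} and $g\le B$, the noise terms in \eqref{sde} have expected supremum at most $\pl\sqrt t$. Since $f$ is $mB\sqrt d$-Lipschitz, Gronwall's inequality gives the first claim. The formula for $\A$ and \eqref{tail} give $|\A\phi(x)-\A\phi(y)|\le\pl(M)|x-y|$ for all $x$. Dynkin's formula now gives the second claim.
\end{proof}

\begin{lemma}\label{jump}
Let $|y|\le M$. Let $\phi$ be bounded by $M$, be $M$-Lipschitz, and vanish within distance $1/M$ of $y$. For $t\le1/\pl(M,1/\theta)$,
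\[
\Big|\frac1t\E_y\phi(X_t)-g(y)^\alpha\int\phi(x)\nu(x-y)\,dx\Big|\le\theta .
\]
\end{lemma}
\begin{proof}
Convolve $\phi$ with a product mollifier supported in a ball of radius $\eta\le1/(4M)$. The result $\phi_\eta$ has derivatives up to order three bounded by $\pl(M,1/\eta)$. Let $\chi$ be a smooth radial cutoff that is zero within distance $1/(4M)$ of $y$ and one beyond distance $1/(2M)$. Then $|\phi-\phi_\eta|\le M\eta\chi$.

Both $\phi_\eta$ and $\chi$ vanish near $y$, so only the jump part of $\A$ acts on them at $y$. By \eqref{tail} and Lemma \ref{short}, both $\int\chi(x)\nu(x-y)\,dx$ and $t^{-1}\E_y\chi(X_t)$ are at most $\pl(M)$. Applying Lemma \ref{short} to $\phi_\eta$ bounds the error by $\pl(M)\eta+\pl(M,1/\eta)\sqrt t$. Choose $\eta$ and then $t$.
\end{proof}

\begin{lemma}\label{label}
Let $H$ be one of $f_1,\dots,f_d,g,g^{-\alpha}$. There is a statistic $Y$ on a window $[0,\tau]$, $\tau\le1$, such that
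\[
|Y|\le\pl(M,1/\theta),\qquad Y=0\ \text{ if }|X_\tau-X_0|>\theta,\qquad
|\E_yY-H(y)|\le\theta\ \text{ for }|y|\le M .
\]
For $H=g^{-\alpha}$ we have $0\le Y\le B^2$. There is also a statistic $\widehat\alpha$, on a window of length at most one and not using $\alpha$, with $\Pp_y(|\widehat\alpha-\alpha|>\theta)\le\theta$ for $|y|\le M$.
\end{lemma}
\begin{proof}
Let $\phi$ be smooth and odd, equal to $z_i$ for $|z|\le\theta/2$ and zero for $|z|\ge\theta$. By oddness, $\A[\phi(\cdot-y)](y)=f_i(y)$. So by Lemma \ref{short}, $Y=\phi(X_\tau-X_0)/\tau$ works for $H=f_i$ when $\tau$ is small.

For the other cases we count small jumps. Put $w(z)=\min\{1,(|z|-1)_+\}$. Then $\int w(z/\ell)\nu(z)\,dz=\lambda_1\ell^{-\alpha}$, where $\lambda_1=\lambda_0\int_1^2r^{-\alpha}dr\in[\lambda_0/4,\lambda_0]$. For $\ell\le\tau$, set
\[
C_\ell=\frac1\tau\sum_{0\le i<\tau/\Delta}w\Big(\frac{X_{(i+1)\Delta}-X_{i\Delta}}\ell\Big).
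\]
Multiply the $i$th term by the indicator of $|X_{i\Delta}-y|\le\eta$, where $\eta\le1$. By Lemma \ref{short}, all the indicators equal one except with probability $\pl(M)\sqrt\tau/\eta$. When its indicator is one and $\Delta\le1/\pl(M,1/\ell)$, Lemma \ref{jump} shows that the $i$th term has conditional mean within $\Delta$ of $\Delta\lambda_1\ell^{-\alpha}g(X_{i\Delta})^\alpha$. Since $w^2\le w$, the martingale part of the modified $\ell^\alpha C_\ell/\lambda_1$ has variance at most $\pl\,\ell/\tau$.

Given $\theta'$, choose $\eta$, then $\tau$, then $\ell$, each inverse-polynomially small. As $g^\alpha$ is $\pl$-Lipschitz, we obtain
\[
\Pp_y\big(|\ell^\alpha C_\ell/\lambda_1-g(y)^\alpha|>\theta'\big)\le\theta',
\]
and the same with $2\ell$ in place of $\ell$. Let $\widehat\lambda$ be $\ell^\alpha C_\ell/\lambda_1$ clipped to $[B^{-2},B^2]$. Take $Y$ to be $\widehat\lambda^{1/\alpha}$ or $1/\widehat\lambda$, multiplied by the indicator of $|X_\tau-X_0|\le\theta$. Take $\widehat\alpha$ to be $\log_2(C_\ell/C_{2\ell})$ clipped to $[1+1/B,2-1/B]$, or $3/2$ if $C_{2\ell}=0$. The claims follow with $\theta'=\theta/\pl$.
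\end{proof}

We call $Y$ a \emph{label} for $H$ with tolerance $\theta$. The next lemma turns one jump into a labeled Gaussian input.

\begin{lemma}\label{probe}
Let $1/M\le b\le M$, $|y|\le M$ and $\exp(|\mu-y|^2/b)\le M$. There is a statistic $(\xi,Y)\in\R^d\times\R$ on a window $[0,\tau]$, with $\tau\le3$ not depending on $\mu,b,y$, that has the following properties. First, $|Y|\le\pl(M,1/\theta)$. Second, $Y=0$ if $|X_\tau-\xi|>\theta$. Third,
\[
\Big|\E_y[H(\xi)Y]-\int HF\,d\Ga(\mu,bI)\Big|\le\theta
\]
for every $M$-Lipschitz function $H$ bounded by $M$.
\end{lemma}
\begin{proof}
We use three consecutive windows. In the first, form a label $Y_1$ for $g^{-\alpha}$ with tolerance $\theta_1\le1/M$, and let $y'$ be the state at its end. If $Y_1=0$ we set $Y=0$. Otherwise $|y'-y|\le\theta_1\le\sqrt b$, so $\exp(|\mu-y'|^2/b)\le e^2M^2$.

Let $q$ and $q_0$ be the densities of $\Ga(\mu,bI)$ and $\Ga(y',bI)$, and put $\rho(x)=q(x)/\nu(x-y')$. By Lemma \ref{dom},
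\begin{equation}\label{second}
\int\rho\,q\le\pl(M)\int q^2/q_0=\pl(M)\,e^{|\mu-y'|^2/b}\le\pl(M).
\end{equation}
For $A\ge2$, let $\chi_A$ be the piecewise linear cutoff that is one on $[2/A,A]$ and zero outside $[1/A,2A]$. Define
\[
\Lambda(x)=\min\{\rho(x),A\}\,\chi_A(|x-y'|),\qquad \tilde q(x)=\Lambda(x)\nu(x-y').
\]
On the support of the cutoff we have $|\nabla\log\rho|\le\pl(M,A)$, so $\Lambda$ is $\pl(M,A)$-Lipschitz. Also $0\le\tilde q\le q$. By \eqref{second} and Markov's inequality,
\[
\int(q-\tilde q)\le q(\rho>A)+q(|x-y'|<2/A)+q(|x-y'|>A)\le\pl(M)/A .
\]
Hence $|\int HF(q-\tilde q)|\le\pl(M)A^{-1/2}$ by the Cauchy--Schwarz inequality.

The second window has length $t$, and $\xi$ is the state at its end. In the third window, form a label $Y_3$ for $F$, valid on the ball of radius $M+1+2A$, with tolerance $\theta_3\le\theta$. Set
\[
Y=Y_1\,\Lambda(\xi)\,Y_3/t .
\]
We compute $\E_y[H(\xi)Y]$ backward by the Markov property. Replacing $Y_3$ by $F(\xi)$ costs at most $B^2MA\theta_3/t$. For $t\le1/\pl(M,A,1/\theta)$, Lemma \ref{jump} lets us replace $(\Lambda HF)(\xi)/t$ by $g(y')^\alpha\int HF\tilde q$ at a cost $\theta/4$. Replacing $\tilde q$ by $q$ costs $\pl(M)A^{-1/2}$. Finally, $|\E_y[Y_1g(y')^\alpha]-1|\le\pl\theta_1$ and $|\int HFq|\le\pl(M)$. Choose $\theta_1,A,t,\theta_3$ in this order, so that each of the four costs is at most $\theta/4$.
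\end{proof}

\begin{proposition}\label{query}
For each query of size $M$ and each $\theta\in(0,1)$, there is a statistic $Z$ on a window of length at most $6$ such that $|Z|\le\pl(M,1/\theta)$ and $\E_yZ$ is within $\theta$ of the value of the query for all $|y|\le R_0$. For fixed data, $Z$ is $\pl(M,1/\theta)$-Lipschitz in the value of $\alpha\in[1+1/B,2-1/B]$ used to compute it.
\end{proposition}
\begin{proof}
We treat type (II) and indicate the simplification for type (I) afterwards.

\emph{Regularizing the weight.} Replace $\Psi$ by $\Psi_A=\Psi\mathbf 1_{\{|\Psi|\le A\}}$. By H\"older's inequality, the query changes by at most
\[
\|\Psi\|_2\,\Pp(|\Psi|>A)^{1/4}\,\|F(x)F(x')\|_4\le\pl(M)A^{-1/2}.
\]
Next, let $\widetilde\Psi(x,x')$ be $\Psi_A$ evaluated at $\sqrt{1-\eta^2}\,(x,x')+\eta\,(x_\circ,x_\circ')$, where $(x_\circ,x'_\circ)$ is an independent copy of $(x,x')$. This new pair has the same law as $(x,x')$, and $F$ is Lipschitz. So $\E[\widetilde\Psi F(x)F(x')]$ is within $\pl(M)A\eta$ of $\E[\Psi_AF(x)F(x')]$.

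Let $H(x,x')$ be the mean of $\widetilde\Psi(x,x')$ over the auxiliary variables. The covariance of $(x,x')$ has smallest eigenvalue $s\ge1/M$. Therefore $H$ is bounded by $A$ and is $A\sqrt M/\eta$-Lipschitz.

\emph{Two jumps.} Given $x$, the law of $x'$ is $\Ga(\beta x,b'I)$, where $\beta=1-s/b$ and $b'=s(2-s/b)\in[s,2s]$. For $A'\ge2$, put $r^2=4db\log A'$ and $\chi(x)=\min\{1,(r+1-|x|)_+\}$. Since $\E e^{|x|^2/(4db)}=(1-\frac1{2d})^{-d/2}\le2$, we have $\Pp(|x|>r)\le2/A'$. So inserting the factor $\chi(x)$ changes the query by at most $\pl(M)A/\sqrt{A'}$.

Apply Lemma \ref{probe} with mean $0$, variance $b$ and tolerance $\theta_1\le1/M$. This is allowed because $|y|^2\le b$. Call the result $(\xi,Y)$, and let $y'$ be the state at the end of its window. If $\chi(\xi)Y=0$, set $Z=0$. Otherwise $|\beta\xi-y'|\le\frac sb(r+1)+\theta_1$. Using $8ds\le b$, we get
\[
\frac{|\beta\xi-y'|^2}{b'}\le3\Big(\frac{sr^2}{b^2}+\frac s{b^2}+\frac{\theta_1^2}s\Big)\le\frac32\log A'+6 .
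\]
Thus Lemma \ref{probe} applies again from $y'$, with mean $\beta\xi$, variance $b'$, a polynomial size parameter and a tolerance $\theta_2$. Call the result $(\xi',Y')$, and set
\[
Z=\chi(\xi)\,YY'\,\widetilde\Psi(\xi,\xi').
\]
Let $H_1(x)=\chi(x)\int H(x,\cdot)F\,d\Ga(\beta x,b'I)$. Its supremum and Lipschitz constant are at most $\pl(M,A,A',1/\eta)$. Conditioning on the first window gives $|\E_yZ-\E_y[H_1(\xi)Y]|\le\theta_2\sup|Y|$. Moreover, $\E_y[H_1(\xi)Y]$ is within $\theta_1$ of $\E[\chi(x)H(x,x')F(x)F(x')]$. Choose $A,\eta,A',\theta_1,\theta_2$ in this order.

For type (I), regularize in the same way around the mean $\mu$, and apply Lemma \ref{probe} once. This is allowed because $|\mu-y|^2\le4b$.

\emph{Dependence on $\alpha$.} The index enters only through the factors $\widehat\lambda^{1/\alpha}$, $1/\widehat\lambda$ and $\min\{\rho,A\}$. They are positive where the cutoffs do not vanish, so the events on which we set a statistic to zero do not depend on $\alpha$. Since $|\partial_\alpha\log c_{d,\alpha}|\le C(B+\log d)$, their logarithms are polynomially Lipschitz in $\alpha$ there. The last claim follows because $Z$ is bounded.
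\end{proof}

\subsection{The Reproducing Filter}

We say that $P$ has \emph{$N$ frequencies} if $P(x)=\sum_{l\le N}c_le^{i\omega_l\cdot x}$ with $\omega_l\in\R^d$. In the next lemma it is important that $N$ grows only logarithmically with the accuracy.

\begin{lemma}\label{rank}
Let $\varrho\ge1$ and $\eta\le1/2$. There is a real function $P$ with $N\le\pl(\varrho,1/\sigma)\log^{2k}(1/\eta)$ frequencies such that
\[
\|(G-P)(x+\sqrt b\,\zeta)\|_2\le\eta\qquad\text{for all }|x|\le\varrho,\ 0\le b\le\varrho^2 .
\]
\end{lemma}
\begin{proof}
Constants in this proof depend on $k$. Put $q=C\log(mB\varrho/(\sigma\eta))$ and $D=\varrho q$. We have $G(x)=\sum_j(\varphi_j*\Ga(0,\sigma^2I))(A_jx)$. Let $\tilde\varphi_j$ be the periodic extension of the restriction of $\varphi_j$ to the centered cube of side $2D$. Then $|\tilde\varphi_j|\le CBD$ and
\[
|\varphi_j-\tilde\varphi_j|(y)\le CB(1+|y|)\mathbf 1_{\{|y|\ge D\}}.
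\]
The Gaussian vector $A_j(x+\sqrt b\,\zeta+\sigma\zeta')$ has dimension at most $k$, mean of norm at most $\varrho$, and variances at most $2\varrho^2$. By Jensen's inequality, replacing every $\varphi_j$ by $\tilde\varphi_j$ costs at most $CmB\varrho e^{-cq^2}$ in $L^2$.

The Fourier coefficient of $\tilde\varphi_j*\Ga(0,\sigma^2I)$ with index $l$ is at most $CBD\,e^{-\pi^2\sigma^2|l|^2/2D^2}$. Keeping only $|l|_\infty\le Dq/\sigma$ costs at most $CmBD(D/\sigma)^ke^{-q^2}$ uniformly. The total cost is at most $\eta$ when the constant in $q$ is large. At most $m(3\varrho q^2/\sigma)^k$ frequencies remain.
\end{proof}

From now on, $P$ is given by Lemma \ref{rank} with $\varrho^2=17dR_0^2$, and the rank $N$ in the algorithm is the bound in that lemma.

\begin{lemma}\label{diag}
If $S$ has $N$ frequencies, then $|S(x)|^2\le N\,\E|S(x+\sqrt b\,\zeta)|^2$ for all $x$ and all $b>0$.
\end{lemma}
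\begin{proof}
Consider the integral operator on $L^2(\Ga(0,\frac b2I))$ with kernel $S(x+w-w')$. It has rank at most $N$ and trace $S(x)$. Its squared Hilbert--Schmidt norm is $\E|S(x+\sqrt b\,\zeta)|^2$. Every operator $T$ of rank at most $N$ satisfies $|\tr T|^2\le N\|T\|_{HS}^2$.
\end{proof}

Regard $\mathbf G=G(U_n+v)$ and $\mathbf P=P(U_n+v)$ as elements of $L^2(u_1,\dots,u_n,v)$, so that $\|\mathbf G-\mathbf P\|\le\eta$. Let $Q_j$ be the orthogonal projection onto $V_j\otimes L^2(u_{j+1},\dots,u_n,v)$.

\begin{lemma}\label{compress}
If all entries \eqref{gram} are estimated within $\theta$, then
\[
\|(I-Q_n)\mathbf G\|^2\le\frac{dm^2B^2R_0^4}{\sigma^2n}+n\eta^2+2nN^2(d+1)\theta .
\]
\end{lemma}
\begin{proof}
Let $\Pi_j$ be the projection onto the functions that are affine in $u_j$. It commutes with $Q_{j-1}$. The projection $Q_j'=Q_{j-1}\Pi_j$ satisfies $Q_j\le Q_j'\le Q_{j-1}$, and $Q_0=I$. Hence
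\[
\|(I-Q_n)\mathbf G\|^2=\sum_{j=1}^n\Big(\|Q_{j-1}(I-\Pi_j)\mathbf G\|^2+\|(Q_j'-Q_j)\mathbf G\|^2\Big).
\]
Since $F$ is $mB$-Lipschitz, $\|\nabla^2G\|_{op}\le mB/\sigma$. Expanding in Hermite polynomials of $u_j$ gives
\[
\|(I-\Pi_j)\mathbf G\|^2\le\tfrac12h^2\,\E\|\nabla^2G(U_n+v)\|_{HS}^2\le h^2dm^2B^2/\sigma^2 .
\]
Summing over $j$ yields the first term of the bound.

Next, write $Q_j'\mathbf G=\sum_p\psi_p(u)c_p(v_j)$, where $c_p(w)=\E[\psi_p(u)G(U_j+w)]$. By \eqref{gram}, $\Sigma=\E[c(v_j)c(v_j)^{\mathsf T}]$. If $\Pi$ projects onto the selected eigenvectors, then
\[
\|(Q_j'-Q_j)\mathbf G\|^2=\tr\Sigma-\tr(\Pi\Sigma).
\]
As a kernel between $(u_1,\dots,u_j)$ and the remaining variables, $\mathbf P=P(U_j+v_j)$ has rank at most $N$. So does $Q_j'\mathbf P$, which is within $\eta$ of $Q'_j\mathbf G$. By the Eckart--Young theorem, the eigenvalues of $\Sigma$ beyond the $N$th sum to at most $\eta^2$.

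The estimate of $\Sigma$ has operator-norm error at most $N(d+1)\theta$, and $\Pi$ maximizes the trace against it among projections of the same rank. So $\tr(\Pi\Sigma)$ is within $2N^2(d+1)\theta$ of the sum of the top $N$ eigenvalues of $\Sigma$. Summing over $j$ yields the other two terms.
\end{proof}

Lemma \ref{compress} is an average statement about shifts $v$ far from the origin. The next result turns it into a statement about every point of the ball.

\begin{proposition}\label{repro}
Suppose that $\eta\le\eta_0\le1$ and $\|(I-Q_n)\mathbf G\|\le\eta_0$. Then
\[
\sup_{|x|\le R_0}|G(x)-\K G(x)|\le\pl(R_0)\,N\sqrt{\eta_0}.
\]
\end{proposition}
\begin{proof}
Put $D=G-\K G$ and $S=P-\K P$. Since $\K$ is a convolution, $S$ has the same $N$ frequencies as $P$. Put $b_1=(16d-1)R_0^2$ and $w=\sqrt{b_1}\,\zeta$. By Lemma \ref{rank}, the bound $\E K^2\le N$ and the Cauchy--Schwarz inequality,
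\begin{equation}\label{DS}
|(D-S)(x)|\le2\sqrt N\eta_0,\qquad\|(D-S)(x+w)\|_2\le2\sqrt N\eta_0\qquad(|x|\le R_0).
\end{equation}

Let $T_x$ be the operator on $L^2(u)$ with kernel $P(x+U_n-U_n')$, and let $Q$ be the projection onto $V_n$. Then $T_x$ has rank at most $N$, $\tr T_x=P(x)$ and $\tr(QT_x)=\K P(x)$. Therefore
\[
|S(x)|^2=|\tr((I-Q)T_x)|^2\le N\|(I-Q)T_x\|_{HS}^2 .
\]
Set $x=w$ and take expectations. Since $w-U_n'$ has the law of $v$,
\[
\E|S(w)|^2\le N\|(I-Q_n)\mathbf P\|^2\le4N\eta_0^2 .
\]
With \eqref{DS}, this gives $\|D(w)\|_2\le4\sqrt N\eta_0$. The linear growth of $G$ gives $\|D(w)\|_4\le\pl(R_0)\sqrt N$.

Now fix $|x|\le R_0$. The density of the law of $x+w$ with respect to that of $w$ has $L^4$ norm $e^{3|x|^2/2b_1}\le2$. By H\"older's inequality,
\[
\E|D(x+w)|^2\le2\|D(w)\|_2\|D(w)\|_4\le\pl(R_0)N\eta_0 .
\]
By \eqref{DS}, a bound of the same form holds for $\E|S(x+w)|^2$. Lemma \ref{diag} then gives $|S(x)|\le\pl(R_0)N\sqrt{\eta_0}$, and \eqref{DS} transfers this to $D(x)$.
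\end{proof}

\subsection{Recovery and Forecasting}

We can now state and prove the main result.

\begin{theorem}\label{main}
Fix $k$. There are a polynomial $p$ and a randomized algorithm with the following property. Suppose that Assumptions \ref{a1} and \ref{a2} hold. Let $R\ge1$ and $\varepsilon,\delta\in(0,1)$, and put $T=p(d,m,B,R,1/\varepsilon,1/\delta)$. Given one trajectory of \eqref{sde} on $[0,T]$, sampled at any step $\Delta\le1/T$, the algorithm returns a number $\widehat\alpha$ and functions $\widehat f,\widehat g$. With probability at least $1-\delta$,
\[
|\widehat\alpha-\alpha|\le\varepsilon,\qquad
\sup_{|x|\le R}|\widehat f(x)-f(x)|\le\varepsilon,\qquad
\sup_{|x|\le R}|\widehat g(x)-g(x)|\le\varepsilon .
\]
The algorithm, and each evaluation of $\widehat f$ or $\widehat g$, runs in time polynomial in $d,m,B,R,1/\varepsilon,1/\delta$.
\end{theorem}
\begin{proof}
By subsampling we may assume $\Delta\ge1/(2T)$.

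\emph{Returns to a ball.} Let $V(x)=\sqrt{1+|x|^2}$. Its gradient and Hessian have norm at most one. By Assumption \ref{a2} and \eqref{tail},
\begin{equation}\label{lyap}
\A V\le\pl-V/B .
\end{equation}
Dynkin's formula for $e^{t/B}V(X_t)$, with localization and Fatou's lemma, gives $\sup_t\E V(X_t)\le C_0$ for some $C_0=\pl$. Put $R_0=\max\{R,6C_0/\delta\}$.

Cut the record into blocks of a common length in $[6,7]$, and call a block \emph{usable} if it starts with $|X|\le R_0$. Each block is unusable with probability at most $\delta/6$. By Markov's inequality, at least half of the blocks after the first are usable, except with probability $\delta/3$.

\emph{Parameters.} Put $\varepsilon_1=\varepsilon/(4\sqrt d)$ and $\sigma=\varepsilon_1/(mB\sqrt d)$. Then $|G-F|\le\varepsilon_1$ and $|F(x)-F(\bar x)|\le\varepsilon_1$. Given $\eta_0\le1/2$, set
\[
n=\Big\lceil\frac{3dm^2B^2R_0^4}{\sigma^2\eta_0^2}\Big\rceil,\qquad
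\eta=\frac{\eta_0}{\sqrt{3n}},\qquad
\theta=\min\Big\{\varepsilon_1,\frac{\eta_0^2}{6nN^2(d+1)}\Big\}.
\]
By Lemma \ref{rank}, $N\le\pl(R_0,1/\varepsilon)\log^{2k}(1/\eta_0)$. So we can choose $\eta_0=1/\pl(R_0,1/\varepsilon)$ for which the bound in Proposition \ref{repro} is at most $\varepsilon_1$.

If all queries are answered within $\theta$, Lemma \ref{compress} gives $\|(I-Q_n)\mathbf G\|\le\eta_0$. Then $|\widehat F(x)-F(x)|\le4\varepsilon_1=\varepsilon/\sqrt d$ for all $|x|\le R$ and each of the $d+1$ functions $F$. It remains to answer the queries, all of which have polynomial size.

\emph{Answering the queries.} Form the statistics of Proposition \ref{query} with tolerance $\theta/3$. Use the first block to compute $\widehat\alpha$ by Lemma \ref{label}, with failure probability at most $\delta/3$. Take its accuracy to be at most $\varepsilon$, and so fine that using $\widehat\alpha$ in place of $\alpha$ changes each statistic by at most $\theta/3$.

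Answer each query \eqref{gram} by averaging its statistic over the next $J$ usable blocks, with fresh auxiliary variables. The query is determined by the earlier data, and usable blocks start at stopping times on the grid. By the Markov property and the Azuma--Hoeffding inequality, the average computed with the true $\alpha$ is within $2\theta/3$ of the value of the query, except with probability $2\exp(-cJ\theta^2/\sup|Z|^2)$. Here the martingale differences are set to zero if the usable blocks run out.

After the compression is complete, store $J$ further usable blocks with their auxiliary variables. To evaluate $\widehat F(x)$, average the statistic for $\K G(\bar x)$ over these stored blocks. The same tail bound holds for each $\bar x$, and there are at most $(3R/\sigma)^d$ such points. Hence a polynomial $J$ makes all answers accurate at once, except with probability $\delta/3$.

Only polynomially many usable blocks are needed, and each statistic needs only an inverse-polynomial step. So a polynomial $T$ suffices, and the three failure probabilities add up to $\delta$.
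\end{proof}

For forecasting we return to the additive noise considered in the convergence theorem of \cite{yang}. We use the following case of the gradient estimate of Wang and Wang \cite[Theorem 1.1]{wang}. If $\kappa=0$, $g$ is constant and $f$ is $\ell$-Lipschitz, then the semigroup $P_s$ of \eqref{sde} satisfies, for bounded measurable $\phi$,
\begin{equation}\label{grad}
\operatorname{Lip}(P_s\phi)\le g^{-1}e^{\ell s}s^{-1/\alpha}\|\phi\|_\infty .
\end{equation}

\begin{corollary}\label{forecast}
In Theorem \ref{main}, suppose also that $\kappa=0$, that $g$ is constant, and that $g$ and $\alpha$ are known. Let $T'\ge1$. With data and time polynomial in $d,m,B,R,T',1/\varepsilon,1/\delta$, we can find $\widehat f$ and an inverse-polynomial step $h$ such that the following holds with probability at least $1-\delta$. The scheme
\[
x_{i+1}=x_i+h\widehat f(x_i)+g\,h^{1/\alpha}L_i,
\]
with fresh independent copies $L_i$ of $L_1^\alpha$, satisfies $|\E\phi(x_i)-P_{ih}\phi(x)|\le\varepsilon$ for every starting point $|x|\le R$, every $ih\le T'$, and every $1$-Lipschitz $\phi$ bounded by one.
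\end{corollary}
\begin{proof}
Put $\ell=mB\sqrt d$. The function $P_s\phi$ is $\pl$-Lipschitz for every $s$. This follows from Gronwall's inequality for $s\le1/\ell$, and from \eqref{grad} at time $1/\ell$ for larger $s$.

Learn $f$ to accuracy $\varepsilon'<1$ on the ball of radius $R'$, and set $\widehat f=0$ outside it. Drive one step of the scheme and the equation by the same noise, from a common point of that ball. By Lemma \ref{short}, the expected distance after the step is at most $h\varepsilon'+\pl(R')h^{3/2}$. Choose $h$ so that this is at most $2h\varepsilon'$.

By \eqref{lyap}, each such step raises $\E V$ by at most $\pl h$. So the scheme leaves the ball by time $T'$ with probability at most $(R+1+\pl T')/R'$. Telescoping $P_{(i-j)h}\phi(x_j)$ over $j$ up to the exit time gives
\[
|\E\phi(x_i)-P_{ih}\phi(x)|\le\pl T'\varepsilon'+2(R+1+\pl T')/R' .
\]
Choose $R'$ and $\varepsilon'$ to make this at most $\varepsilon$.
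\end{proof}

\section{Comparison with Brownian Motion and Tempered Jumps}

We now remove the heavy tail. Let $W,W'$ be Brownian motions in $\R^d$ and let $S$ be a subordinator, all independent. Consider
\begin{equation}\label{light}
dX_t=f(X_t)\,dt+d\Xi_t,\qquad \Xi_t=W_t+W'_{S_t}.
\end{equation}
The law of $S$ is fixed. We require that $\E e^{c_0S_1}<\infty$ for some $c_0>0$, and that the increments of $S$ can be sampled in expected polynomial time. The choice $S=0$ gives Brownian noise, and a Poisson process adds Gaussian jumps. An exponentially tempered $\alpha/2$-stable subordinator adds tempered $\alpha$-stable jumps.

We use the standard hardness assumption for learning parity with noise (LPN); see \cite{bkw}. For $I\subset\{1,\dots,n\}$, write $\chi_I(a)=\prod_{j\in I}a_j$. An LPN sample is a pair $(a,b)$, where $a$ is uniform on $\{\pm1\}^n$ and $b$ is $\chi_I(a)$ with its sign flipped independently with probability $1/4$.

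\begin{assumption}\label{lpn}
No randomized algorithm with expected polynomial running time recovers $I$ from independent LPN samples with probability at least $1/2$, for all large $n$ and all $I$.
\end{assumption}

The proof compares equations through the following standard bound. Suppose two equations have the same initial point and the same noise $\gamma\Xi$. Suppose their nonanticipative drifts $\mathsf f_1,\mathsf f_2$ each determine the solution pathwise from the noise. Then their laws on $[0,T]$ satisfy, for every $\theta>0$,
\begin{equation}\label{tv}
d_{TV}\le\theta+\Pp\Big(\int_0^T|\mathsf f_1-\mathsf f_2|^2\,dt>\gamma^2\theta^2\Big),
\end{equation}
where both drifts are evaluated along the first solution. Indeed, the first solution solves the second equation with $W$ shifted by $\gamma^{-1}\int(\mathsf f_1-\mathsf f_2)\,dt$. Stop the shift when its energy reaches $\theta^2$, and apply Girsanov's theorem and Pinsker's inequality.

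\begin{theorem}\label{hard}
Suppose that Assumption \ref{lpn} holds. Consider \eqref{light} under Assumption \ref{a2}, where $f$ is a linear map plus a two-layer $\tanh$ network of width $m$, with all coefficients bounded by $B$. Then no randomized algorithm does the following for all such equations, with all bounds polynomial in $d,m,B,1/\varepsilon$. It chooses polynomially bounded integers $T$ and $1/\Delta$, reads the sampled trajectory on $[0,T]$, and runs in polynomial time. With probability at least $2/3$, it returns a polynomial-time evaluable $\widehat f$ such that
\begin{equation}\label{risk}
\int_0^4\E\min\{1,|\widehat f(X_t')-f(X_t')|\}\,dt\le\varepsilon ,
\end{equation}
where the expectation is over an independent copy $X'$ of $X$.
\end{theorem}

\begin{proof}
We build an equation that repeatedly draws a random sign vector, holds it, and briefly displays its parity. Let $n$ be large, $d=n+3$ and $\gamma=n^{-2}$. Let $T$ and $1/\Delta$ be bounded by any fixed polynomial in $n$. We may assume $T\ge4$. We work with the noise $\gamma\Xi$ and divide the state by $\gamma$ at the end.

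Let $\mathsf s,\mathsf h,\mathsf r,\mathsf q$ be the convolutions with $\Ga(0,n^{-12})$ of
\[
\sign t,\qquad\mathbf 1_{\{t<0\}},\qquad\mathbf 1_{\{t<-0.8\}},\qquad\sign\cos\pi t .
\]
Each is within $e^{-2n}$ of the original function at distance at least $n^{-5}$ from its discontinuities. The \emph{ideal system} has a clock $c\in\R^2$, a register $z\in\R^n$ and an output $y\in\R$. It starts at $c=(1,0)$, $z=0$, $y=0$, and with $c^\perp=(-c_2,c_1)$ it reads
\begin{align*}
dc&=\big(-c+c^\perp+e^{1-|c|^2}c\big)dt+\gamma\,d\Xi^c,\\
dz_j&=n\big(-z_j+\mathsf h(c_1)\,\mathsf s(z_j)\big)dt+\gamma\,d\Xi^j,\\
dy&=\Big(-y+\frac\gamma n\,\mathsf r(c_1)\,\mathsf q\Big(\sum_{j\in I}\frac{1-z_j}2\Big)\Big)dt+\gamma\,d\Xi^y .
\end{align*}

\emph{Step 1: the clock.} Let $\mathcal E$ be the event that every coordinate of $\Xi$ oscillates by at most $\sqrt n$ on every interval of length $7$ in $[0,T+7]$. The coordinates have an exponential moment, so Doob's inequality gives $\Pp(\mathcal E)=1-o(1)$. On $\mathcal E$, integration by parts gives, for every coordinate $i$,
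\begin{equation}\label{conv}
\Big|\gamma\int_s^te^{-\lambda(t-u)}d\Xi^i_u\Big|\le Cn^{-3/2}\qquad(\lambda\in\{1,n\},\ 0\le s\le t\le T+7).
\end{equation}

Fix a grid of inverse-polynomial step $h\le n^{-2}$ that divides both $\Delta$ and $1/10$. Put $T_0=0$. Let $T_{l+1}$ be the first grid time at or after $T_l+5$ at which $c_2\ge0$, capped at $T_l+7$. We call $[T_l,T_{l+1})$ the $l$th cycle.

Without noise, the angle of $c$ has speed one, and its radius solves $\dot r=r(e^{1-r^2}-1)$. So $|r_0-1|\le0.01$ implies $|r_t-1|\le0.01e^{-t}$. On $\mathcal E$, Gronwall's inequality shows that the noise changes the orbit by $O(n^{-3/2})$ over a time $7$. By induction, for all $T_l\le T$ we have $|c(T_l)-(1,0)|\le0.01$ and
\begin{equation}\label{clock}
|c(T_l+t)-(\cos t,\sin t)|\le0.04\qquad(0\le t\le7).
\end{equation}
Together with \eqref{conv}, this keeps the state in $[-2,2]^d$. It also shows the following, up to errors $e^{-2n}$ and with time measured from $T_l$. We have $\mathsf h(c_1)=0$ on $[0,1]$ and $\mathsf h(c_1)=1$ on $[1.8,4.4]$. Moreover $\mathsf r(c_1)=0$ on the part of the cycle outside $[2.3,4.4)$.

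\emph{Step 2: the register.} Put $\phi(t)=\sqrt{t^2+n^{-10}}$, and consider the region $\{|z_j|<1/2,\ c_1<-0.1\}$. Since $\mathsf s$ is odd, and concave on $[0,\infty)$, the drift of $z_j$ has the sign of $z_j$ there. Its size is at least $n/3$ when $|z_j|\ge n^{-5}$. When $|z_j|\le n^{-5}$, we have $\gamma^2\phi''(z_j)/2\ge n/6$. The symmetric noise $W'_S$ contributes a nonnegative term to the generator, because $\phi$ is convex. So the generator applied to $\phi(z_j)$ is at least $n/6$ in the region.

Let $\tau$ be the exit time from the region, starting anywhere in it. The overshoot of $z_j$ at time $\tau\wedge1$ has mean $O(\gamma)$, so $\E\phi(z_j(\tau\wedge1))\le1$. Dynkin's formula gives $\E[\tau\wedge1]\le6/n$. Hence $\Pp(\tau>12/n)\le1/2$, and the Markov property gives $\Pp(\tau>0.2)\le2^{-\lfloor n/60\rfloor}$. By \eqref{clock} and a union bound, with probability $1-o(1)$ the event $\mathcal E$ holds and every $|z_j|$ reaches $1/2$ during every interval $[T_l+1.8,T_l+2]$. Call this the \emph{good event}.

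Suppose $|z_j(s)|\ge1/2$ at such a time $s$, with sign $a_j$. Until $a_jz_j$ drops below $1/4$, and up to time $T_l+4.4$, \eqref{conv} gives
\[
z_j(t)=a_j+(z_j(s)-a_j)e^{-n(t-s)}+O(n^{-3/2}).
\]
This formula also holds at the moment of such a drop, so no drop occurs. Put $a^{(l)}=\sign z(T_l+2.3)$. On the good event, every coordinate of $z-a^{(l)}$ is therefore $O(n^{-3/2})$ on $[T_l+2.3,T_l+4.4]$. On that interval,
\begin{equation}\label{parity}
\mathsf q\Big(\sum_{j\in I}\frac{1-z_j}2\Big)=\chi_I(a^{(l)})+O(e^{-2n}).
\end{equation}

\emph{Step 3: two nearby systems.} Each nonlinear term of the ideal drift is a multiple of a Gaussian convolution of a bounded function, evaluated at two affine forms. For the clock, $c_ie^{-|c|^2}$ is a multiple of $(c_ie^{-2|c|^2})*\Ga(0,I/4)$. By Lemma \ref{tanh}, we can replace these terms by $\tanh$ networks with width and coefficients at most $n^C$ and error at most $e^{-n}$ on $[-2,2]^d$. The exponent $C$ does not depend on $T$ or $\Delta$. Call the result the \emph{network system}.

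Its linear part $A$ satisfies $x\cdot Ax\le-|x|^2$, and the rest of its drift is bounded. So after division by $\gamma$ it belongs to the class in the theorem, with $m,B\le n^C$. By \eqref{tv}, its law is within $o(1)$ of the ideal law in total variation.

Next, define the \emph{discrete system}. Write $\underline t$ for the last grid time at or before $t$. Its drift at time $t$ is the ideal drift at time $\underline t$, with two changes.
\begin{itemize}
\item On $[T_l,T_l+1)$, the drift of $z$ is $-nz(\underline t)-\vartheta z(T_l)$. Here $\vartheta=nq/(1-q)$ and $q=(1-nh)^{1/h}\le e^{-n}$. This choice cancels the dependence of $z(T_l+1)$ on $z(T_l)$ exactly.
\item In cycle $l$, the drift of $y$ is $-y(\underline t)+\gamma\rho(t)\chi_I(a^{(l)})$. Here $\rho(t)=\mathsf r(c_1(\underline t))/n$ on $[T_l+2.3,T_l+4.4)$, and $\rho(t)=0$ elsewhere in the cycle.
\end{itemize}
By Steps 1 and 2, along the ideal path on the good event, the two drifts differ by at most $n^C(|X_t-X_{\underline t}|+e^{-n})$. Also $\E[|X_t-X_{\underline t}|^2\mathbf 1_{\mathcal E}]\le n^Ch$. For a small enough inverse-polynomial $h$, \eqref{tv} shows that the discrete law is also within $o(1)$ of the ideal law.

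\emph{Step 4: simulation from LPN samples.} We generate the discrete system without knowing $I$, using one LPN sample $(a,b)$ for each cycle. First draw all grid increments of the noise except those of $W^y$. They determine the clock, the cycles and the register.

Given the clock, $a_j^{(l)}$ is an odd function of the increments of $\Xi^j$ in cycle $l$, and it depends on no other increments. Changing the signs of all these increments preserves the joint law of the noise. We do so exactly when $a_j^{(l)}$ differs from the coordinate $a_j$ of the LPN input. The inputs are uniform and independent of the noise, so these sign changes are too. Hence the law is unchanged, and now $a^{(l)}=a$.

To generate $y$ in this cycle, we need the increments of $W^y+\chi\int\rho\,dt$, where $\chi=\chi_I(a)$ is unknown. We use a simple form of the rejection kernels of \cite{bbh}. Draw increments $U$ from the equal mixture of the laws for $\chi=1$ and $\chi=-1$, and put $M=\tanh\int\rho\,dU$. The desired law has density $1+\chi M$ with respect to the mixture. If $|M|\le1/2$, keep $U$ with probability $1/2+bM$, and otherwise replace it by $-U$. If $|M|>1/2$, keep $U$.

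We have $\E[b\mid a]=\chi/2$, the mixture is symmetric, and $M$ is odd in $U$. So the result has density $1+\chi M$ on $\{|M|\le1/2\}$. Since $\int\rho^2\,dt\le3/n^2$ over a cycle, the complement has probability at most $e^{-n}$. Thus in expected polynomial time we produce observations whose law is within $o(1)$ of that of the network system.

\emph{Step 5: recovering $I$.} Suppose the algorithm in the theorem exists. Run it on the simulated observations, divided by $\gamma$, with $\varepsilon=10^{-3}/n$. With probability at least $2/3-o(1)$, its output satisfies \eqref{risk}. Fix such an output.

Let $t$ be uniform on $[3,3.2]$. By \eqref{clock}, \eqref{parity} and Step 3, in the rescaled coordinates,
\[
f_y(X'_t)+y'_t=\chi_I(a^{(0)})/n+o(1/n)
\]
with probability $1-o(1)$. By \eqref{risk} and Markov's inequality, $|\widehat f-f|(X_t')<1/(2n)$ with probability at least $0.99$. So the sign of $\widehat f_y(X_t')+y_t'$ equals $\chi_I(a^{(0)})$ with probability at least $0.99-o(1)$.

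Given a uniform $a$, simulate the discrete system up to time $t$ with $a^{(0)}=a$, as in Step 4, but omit the parity term from the drift of $y$. By \eqref{tv}, this omission changes the law by $O(1/n)$. We obtain a randomized predictor of $\chi_I(a)$ that is correct with probability at least $0.9$ for uniform $a$.

Let $a^{\oplus j}$ be $a$ with its $j$th sign changed. Then $\chi_I(a)\chi_I(a^{\oplus j})=-1$ exactly when $j\in I$, and the predictor gives this product correctly with probability at least $0.8$. Majority votes over $n$ independent trials for each $j$ recover $I$ with probability $1-o(1)$. This contradicts Assumption \ref{lpn}.
\end{proof}

\paragraph{Remark 1:} The obstacle in Theorem \ref{hard} is computational. Each cycle reveals a uniform input and its parity with a bias of order $1/n$. So polynomially many cycles determine $I$ by exhaustive search.

\paragraph{Remark 2:} The drifts in Theorem \ref{hard} are networks with $k=1$ and polynomial width and scale. Take $S=0$, and add to \eqref{light} a term $g\,dL^\alpha$ with any inverse-polynomial constant $g>0$. By Theorem \ref{main}, the same drifts then become learnable in polynomial time.

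\section{Conclusions and discussion}

For dissipative two-layer models observed at high frequency, nondegenerate isotropic $\alpha$-stable noise removes the computational curse of dimensionality. The drift, the noise coefficient and the index can all be identified in polynomial time. Under the LPN assumption this fails for Brownian noise, with or without tempered jumps. There, the drift can confine the trajectory so well that it reveals only noisy parities. Under stable noise, a confinement of polynomial strength is broken after polynomial time.

The restriction on the architecture cannot simply be dropped. Take $\kappa=g=1$, and compare the drift $-x$ with the drifts $-x+(1-\|x-a\|_1)_+e_1$ for $a\in\{\pm1\}^d$. These are ReLU networks with two hidden layers, and the $2^d$ bumps do not overlap. Under the drift $-x$, the expected time spent in one of the bumps is therefore at most $2^{-d}T$. By Girsanov's theorem, that bump cannot be detected unless $T$ is exponential in $d$. So uniform recovery on the ball of radius $\sqrt d$ is impossible for this class in polynomial time.

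The results have other limits. They concern the noise that generates the data, so they do not by themselves explain the empirical gains reported in \cite{yang}. The polynomials have large degree, and we have not run numerical experiments. The estimator does not return the hidden weights, and we prove nothing about gradient descent. It would be interesting to know what remains true for a fixed sampling step, for partial observation of the state, and for stable noise with independent coordinates, where Lemma \ref{dom} fails.

\appendix
\section{Approximation by $\tanh$ Networks}

\begin{lemma}\label{tanh}
Let $\Theta:\R^2\to\R$ be the convolution of a function bounded by a fixed constant with $\Ga(0,s^2I)$, where $n^{-6}\le s\le1$. For large $n$, there is a two-layer $\tanh$ network with width and coefficients at most $n^C$ that is within $e^{-2n}$ of $\Theta$ on $[-2n,2n]^2$.
\end{lemma}
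\begin{proof}
Replace the bounded function by the periodic extension of its restriction to $[-3n,3n)^2$. This changes $\Theta$ by $O(e^{-n^2/2})$ on $[-2n,2n]^2$. After the convolution, the Fourier coefficient at frequency $\omega$ is $O(e^{-s^2|\omega|^2/2})$. Keeping only $|\omega|\le n/s$ costs at most $n^Ce^{-n^2/4}$. We are left with at most $n^C$ bounded multiples of terms $\sin t$, where $t$ is an affine form with polynomial coefficients and $|t|\le D=n^C$.

The Fourier transform of $\operatorname{sech}^2$ at frequency one is $\pi/\sinh(\pi/2)$. Differentiating in $t$ and comparing the values at $t=0$ therefore gives
\[
\sin t=\frac{\sinh(\pi/2)}\pi\int_\R\big(\tanh(t-r)+\tanh r\big)\cos r\,dr .
\]
The integrand is analytic in the strip $|\operatorname{Im}r|<1$ and tends to zero at its ends. Its $L^1$ norms on horizontal lines are at most $M=C(1+D)$. For such a function, the trapezoidal rule with mesh $1/n$ has error at most $2M/(e^{2\pi n}-1)$ \cite[Theorem 5.1]{tw}. Discarding the nodes with $|r|>D+2n$ costs $O(e^{-4n})$. The remaining sum is a $\tanh$ network in $t$ with polynomial width and coefficients. Summing over the $n^C$ terms completes the proof.
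\end{proof}

\end{document}
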